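# Multipliers of least degree, ranks in linear matrix inequalities, and Hilbert's 17th problem for ternary forms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hilbert proved that every positive semidefinite ternary form $p$ of degree $2m$ has a nonzero multiplier $q$ of degree $2m-4$ such that $pq$ is a sum of three squares. De Klerk and Pasechnik compute multipliers from a linear matrix inequality (LMI), in which the number of squares is the rank of the solution. They raised the problem of reducing this number.

We show that the least possible degree and a bounded number of squares cannot be achieved together. For $1\le k\le m-3$ we construct positive definite forms of degree $2m$ whose least multiplier degree is $2k$, and for which every nonzero solution of the LMI in that degree has rank at least $3+\lfloor\sqrt{m(m-k-3)+2}\rfloor$. This bound is asymptotically exact for $k=o(m)$, has the optimal order for $k\le(1-\eta)m$ with $\eta>0$ fixed, and tends to infinity with $m$ even for $k=m-4$. We also construct forms for which a common denominator of least degree, namely $2k$, requires at least $m-k+1$ squares.

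**Keywords:** Semidefinite programming; Ternary forms; Hilbert's 17th problem; Pythagoras number

## 1. INTRODUCTION

A sum of squares (s.o.s.) certificate of nonnegativity has two natural measures of size: its degree and its number of terms. We study how they interact for real ternary forms.

Let $p$ be a ternary form of degree $2m$. A *multiplier* of $p$ is a nonzero form $q$ such that

$$pq=\sum_{j=1}^N h_j^2 \tag{1}$$

for some forms $h_j$. The least possible $N$ is the *length* $\operatorname{len}(pq)$. Hilbert [9] proved that a positive semidefinite (p.s.d.) form $p$ has a multiplier of degree $2m-4$ with $N=3$. Iterating this gives a decomposition

$$p=\sum_{j=1}^N \frac{h_j^2}{D^2} \tag{2}$$

with $N=4$ (see [11]). The existence of (2), for some $N$, in any number of variables was Hilbert's 17th problem, solved by Artin [1].

De Klerk and Pasechnik [6] wrote (1), for any prescribed degree $2k$ of $q$, as an LMI in $q$ and a Gram matrix $G$. The number of squares obtained is the rank of $G$. They identified this rank as the likely obstacle to short decompositions, and left its reduction as a problem [6, Section 4].

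To measure how far the rank can be reduced, let $\rho(m,k)$ be the least $N$ with the following property: every p.s.d. ternary form of degree $2m$ that has a multiplier of degree $2k$ has one with $\operatorname{len}(pq)\le N$. The two ends of the range are understood.

- Hilbert's theorem gives $\rho(m,k)\le3$ for $k\ge m-2$.
- For $k=0$, Scheiderer [12] proved $\rho(m,0)\ge m+1$, and Leep proved $\rho(m,0)\le m+2$ (see [12, Corollary 1.13]). The value $m+1$ was established for small $m$ in [2,12], and for all $m\ge2$ in the recent preprint [14].

For $k<m-2$, Blekherman, Smith and Velasco [4] showed that an s.o.s. multiplier need not exist; further degree bounds are in [3]. Leep's bound, applied to $pq$, gives

$$\rho(m,k)\le m+k+2. \tag{3}$$

We know of no earlier unbounded lower bound for $k\ge1$. A parameter count gives only the order $m/k$ (see Section 4), which leaves open whether a multiplier of degree proportional to $m$ always permits bounded rank. We prove that it does not.

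**Theorem 1.** *Let $1\le k\le m-3$. There is a nonempty open set of positive definite ternary forms $p$ of degree $2m$ with the following properties.*

*(a) $p$ has an s.o.s. multiplier of degree $2k$, and no multiplier of smaller degree.*

*(b) Every multiplier $q$ of degree $2k$ satisfies*
$$\operatorname{len}(pq)\ \ge\ 3+\left\lfloor\sqrt{m(m-k-3)+2}\right\rfloor .$$

At $k=0$ this expression equals Scheiderer's bound $m+1$. The next result concerns the decomposition (2) itself.

**Theorem 2.** *Let $1\le k\le m-3$. There is a nonempty open set of positive definite ternary forms $p$ of degree $2m$ for which the least degree of a form $D$ in (2) is $2k$, and every decomposition (2) with $\deg D\le 2k+1$ has $N\ge m-k+1$.*

By openness and scaling, the forms in both theorems can be taken with integer coefficients. Theorem 1 and (3) give the following.

**Corollary 1.** *Let $k\ge1$ and $m\to\infty$. If $k=o(m)$, then $\rho(m,k)=(1+o(1))m$. If $k\le(1-\eta)m$ for a fixed $\eta>0$, then $\rho(m,k)=\Theta(m)$. For every $k\le m-4$ one has $\rho(m,k)\ge3+\lfloor\sqrt{m+2}\rfloor$.*

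**Remark 1.** The proofs build on three known ideas. Forcing zeros of a multiplier by the solitary nodes of a rational Harnack curve, and then lifting from the curve to the plane, is due to [4]. Forcing a unique Gram matrix by real zeros is due to [12]. Our gluing step is a form of Viro's patchworking [13]. In [4] the nodes serve to exclude multipliers. Here we must also produce a multiplier, in a degree below the general existence bounds, and ensure that no multiplier of that degree vanishes at a chosen singular point. A form of large length is then inserted at that point.

To state these two steps, identify the space $H_n$ of real forms of degree $n$ in $x,y,z$ with the polynomials of degree at most $n$ in $x,y$, by setting $z=1$. Let $O=(0,0)$, and let $\Sigma_{2n}\subset H_{2n}$ be the s.o.s. cone. For an integer $\mu\ge2$, call a polynomial *$\mu$-flat* if each of its monomials is of one of three kinds:

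- $y^{2\mu}$;
- a monomial of degree $2\mu+1$ divisible by $y^\mu$;
- a monomial of degree at least $2\mu+2$.

**Theorem 3.** *Let $1\le k\le m-3$, $\mu\ge2$ and $(\mu-1)^2\le m(m-k-3)+2$. There is a $\mu$-flat $f\in H_{2m}$ that has a multiplier in the interior of $\Sigma_{2k}$, and has no multiplier of degree $2k$ vanishing at $O$. If $k=m-3$, one can also arrange that no multiplier $D^2$, with $D\in H_{2k}$ p.s.d., vanishes at $O$.*

**Theorem 4.** *Let $2\le\mu<m$, and let $\mathcal Q\subseteq H_{2l}$ be a closed cone. Suppose that $f\in H_{2m}$ is $\mu$-flat, has a multiplier $q$ in the interior of $\Sigma_{2k}$, and has no multiplier in $\mathcal Q$ vanishing at $O$. Then there is a nonempty open set of positive definite $p\in H_{2m}$ such that $q$ is a multiplier of $p$, and every multiplier $q'\in\mathcal Q$ of $p$ satisfies $q'(O)\ne0$ and $\operatorname{len}(pq')\ge\mu+2$.*

These are proved in Section 3. We first deduce the main results.

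*Proof of Theorem 1.* Put $\mu=1+\lfloor\sqrt{m(m-k-3)+2}\rfloor$. Apply Theorem 3, and then Theorem 4 with $\mathcal Q=H_{2k}$. This gives (b) and the first part of (a). A multiplier of smaller degree has even degree, so multiplying it by a power of $x^2$ would give one of degree $2k$ vanishing at $O$. $\square$

*Proof of Theorem 2.* Take $\mathcal Q=\{D^2: D\in H_{2k}\text{ p.s.d.}\}$. Apply Theorem 3 with $k+3$ in place of $m$ and with $\mu=2$, and call the resulting form $f_0$. Put $j=m-k-3$. The form $f=y^{2j}f_0$ is $(j+2)$-flat. It has the same multipliers as $f_0$, by Lemma 1(b) below.

Let $p$ and $q$ be as in Theorem 4 for this $f$, with $\mu=j+2=m-k-1$. Since $pq^2=q\cdot pq$ is s.o.s., (2) holds with $D=q$.

Now consider any decomposition (2) with $\deg D\le2k+1$. By Lemma 1(b), an indefinite irreducible factor of $D$ divides every $h_j$ and can be cancelled. We may therefore assume that $D$ is p.s.d., of even degree at most $2k$. If its degree were less than $2k$, multiplying by a power of $x^2$ would give a multiplier in $\mathcal Q$ vanishing at $O$. Hence $\deg D=2k$, and $N\ge\mu+2=m-k+1$. $\square$

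## 2. PRELIMINARIES

### 2.1. Linear matrix inequalities and length

Let $e$ be the vector of monomials of $H_{m+k}$. The LMI of [6, (18)–(19)] is

$$pq=e^TGe,\qquad G\succeq0,\qquad q\in H_{2k}.$$

For a given $q$, the least rank of $G$ is $\operatorname{len}(pq)$ (see [5]). A form lies in the interior of the s.o.s. cone exactly when it has a positive definite Gram matrix. The following facts are standard.

**Lemma 1.** *(a) The sums of at most $N$ squares form a closed subset of $H_{2n}$, and $\Sigma_{2n}$ is closed. For a closed cone $\mathcal Q\subseteq H_{2l}$, the set of $p\in H_{2m}$ with a multiplier $q\in\mathcal Q$ is closed. It remains closed if one also requires $\operatorname{len}(pq)\le N$.*

*(b) Let $F$ be an irreducible real form with infinitely many real projective zeros, for example an indefinite one. If $F$ divides $\sum h_j^2$, then it divides every $h_j$.*

*Proof.* If $\sum h_j^2$ is bounded, so are the $h_j$. Also, $\dim H_n$ squares always suffice, and multipliers can be normalized to have norm one. Part (a) follows by compactness. In (b), each $h_j$ vanishes at the real zeros of $F$, so Bézout's theorem applies. $\square$

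### 2.2. Weighted forms

Fix $\mu\ge2$ and put $d=\mu(\mu+1)$. For $\alpha=(i,j)$, give the monomial $\mathbf x^\alpha=x^iy^j$ the weight

$$w(\alpha)=\mu i+(\mu+1)j=\mu(i+j)+j.$$

For a polynomial or power series $h$, let $\operatorname{ord}h$ be the least weight of its monomials. This is additive on products. In a sum of real squares, neither the parts of least weight nor those of greatest weight can cancel.

The monomials of weight at least $d$ are $y^\mu$ and those of degree at least $\mu+1$. The monomials of weight at most $d$ are $x^{\mu+1}$ and those of degree at most $\mu$. A polynomial is $\mu$-flat exactly when its order is at least $2d$. Put

$$V_n=\{h\in H_n:\operatorname{ord}h\ge d\},\qquad W_n=\{h\in H_n:\operatorname{ord}h\ge2d\}.$$

A product of subspaces means the span of the products of their elements.

**Lemma 2.** *Let $n,n'\ge\mu+1$. Then $H_kV_n=V_{n+k}$. Every monomial in $W_{n+n'}$ is a product of a monomial in $V_n$ and a monomial in $V_{n'}$. Every monomial of weight at most $2d$ is a product of two monomials of weight at most $d$.*

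*Proof.* The first two claims follow from the lists above and the definition of flatness. A monomial of weight at most $2d$ has degree at most $2\mu$, or has degree $2\mu+1$ and is divisible by $x^{\mu+1}$, or equals $x^{2\mu+2}$. Each of these splits as required. $\square$

Throughout, $\sigma\in W_{2m}$ denotes the sum of the squares of the monomials in $V_m$. For $m>\mu$, its only real projective zero is $O$.

The next lemma is an explicit weighted version of [12, Proposition 3.3].

**Lemma 3.** *Let $Q$ be a positive definite $2\times2$ matrix. There is a polynomial $r$ of length at least $\mu+2$ that has a positive definite Gram matrix, indexed by the monomials of weight at most $d$, whose block at $(y^\mu,x^{\mu+1})$ is $Q$.*

*Proof.* Write $(x)_i=x(x-1)\cdots(x-i+1)$. Put

$$g_i=(x)_i(y)_{\mu-i}\quad(0\le i\le\mu),\qquad g_{\mu+1}=x\,(x)_\mu ,$$

and let $r_0=Q(g_0,g_{\mu+1})+g_1^2+\dots+g_\mu^2$, where $Q$ is read as a quadratic form.

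All the $g_i$ vanish on $T=\{(a,b)\in\mathbb Z_{\ge0}^2:a+b<\mu\}$. Together with the polynomials $(x)_a(y)_b$ for $(a,b)\in T$, they form a basis of the polynomials with all weights at most $d$. These additional polynomials have a triangular, invertible evaluation matrix on $T$. Hence in any representation $r_0=\sum h_j^2$, the $h_j$ lie in the span of the $g_i$.

Suppose that $\sum_{i\le j}c_{ij}g_ig_j=0$. The terms of degree $2\mu+2$, and then those of degree $2\mu+1$, show that all $c_{i,\mu+1}$ vanish. For $0\le i\le j\le\mu$ and $l\le\mu$, the value $g_l(j,\mu-i)$ is nonzero exactly when $i\le l\le j$. Evaluating at these points gives $c_{ij}=0$, by induction on $j-i$.

Thus $r_0$ has a unique Gram matrix in the $g_i$, and $\operatorname{len}r_0=\mu+2$. By Lemma 1(a), the polynomial $r=r_0+\eta\sum_{w(\alpha)<d}\mathbf x^{2\alpha}$ has the required properties for small $\eta>0$. $\square$

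### 2.3. A rational curve with solitary nodes

We use three classical facts on plane curves (see [7, Chapter 5]). The last two are forms of Max Noether's theorem.

- The multiplicities $m_P$ of an irreducible curve of degree $m$ satisfy $\sum_P\binom{m_P}2\le\binom{m-1}2$.
- A regular section of $\mathcal O(j)$ on a projective plane curve is the restriction of a form of degree $j$.
- If $F$ and $g$ are coprime forms of degrees $m$ and $k$, and $j\ge m+k$, then $H_j$ maps onto the coordinate algebra of the finite scheme $F=g=0$, with kernel $FH_{j-m}+gH_{j-k}$. Here one dehomogenizes by a real linear form with no zero on that scheme.

Let $2\le\mu\le m-2$, and let $X=\{F=0\}$ be the irreducible projective curve parametrized by

$$x(t)=t^\mu(t+1)^{m-\mu},\qquad y(t)=t^{\mu+1}(t-1)^{m-\mu-1}.$$

We take $F$ real. This is a rational Harnack curve (cf. [4,10]); we prove the properties needed here. A *solitary node* is a real singular point at which the quadratic part of $F$ is definite. Put $\nu=\binom{m-1}2-\binom\mu2$.

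**Lemma 4.** *(a) $\deg F=m$ and $\operatorname{ord}F=d$.*

*(b) $X$ has a set $\mathcal N$ of $\nu$ solitary nodes in $\{xy\ne0\}\subset\mathbb R^2$. Each is the image of a pair of nonreal conjugate parameters.*

*(c) Evaluation $V_m\to\mathbb R^{\mathcal N}$ is surjective.*

*(d) If $k<m$ and $km<2\nu+\mu$, then no nonzero p.s.d. form of degree $2k$ vanishes on $\mathcal N\cup\{O\}$.*

*Proof.* (a) The only preimage of $O$ is $t=0$, where $x$ and $y$ have the coprime orders $\mu$ and $\mu+1$. So the parametrization is birational and $\deg F=m$. The tangent cone at $O$ is $y^\mu$, which gives $\operatorname{ord}F=d$.

(b) On the upper half-plane, with arguments in $(0,\pi)$, define

$$\Theta(t)=\frac1\pi\Big(\mu\arg t+(m-\mu)\arg(t+1),\ \ m\pi-(\mu+1)\arg t-(m-\mu-1)\arg(t-1)\Big).$$

Both $x(t)$ and $y(t)$ are real when $\Theta(t)\in\mathbb Z^2$. On the four real intervals separated by $-1,0,1$, the boundary values of $\Theta$ are

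$$(m,0),\quad(\mu,0),\quad(0,\mu+1),\quad(0,m).$$

These are the vertices of a convex quadrilateral. On small semicircles around $-1,0,1$ and on a large semicircle, $\Theta$ uniformly approximates traversals of its four sides. By the winding number, $\Theta$ attains every interior point. The interior lattice points are the $(i,j)$ with $i,j\ge1$ and $\mu+1\le i+j\le m-1$. There are $\nu$ of them, so we obtain $\nu$ parameters in the upper half-plane with real images.

The function

$$\frac{x'/x}{y'/y}=\frac{(mt+\mu)(t-1)}{(mt-\mu-1)(t+1)}$$

has strictly interlacing real zeros and poles, so it is nonreal at nonreal $t$. At each of our parameters, the branches at $t$ and $\bar t$ are therefore smooth, with distinct conjugate tangents.

A point that is the image of $s$ of these parameters has multiplicity at least $2s$. It contributes at least $\binom{2s}2\ge s$ to $\sum\binom{m_P}2$, while $O$ contributes $\binom\mu2$. The bound on this sum forces $s=1$ and multiplicity two at each such point.

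(c) Let $U$ be spanned by the monomials of degrees $\mu-1,\dots,m-3$, so that $\dim U=\nu$. If $h\in U$ vanishes on $\mathcal N$, then $h(x(t),y(t))$ has degree at most $m(m-3)$ and at least

$$2\nu+\mu(\mu-1)=m(m-3)+2$$

zeros. Hence $F$ divides $h$, and $h=0$. Thus $U\to\mathbb R^{\mathcal N}$ is bijective. Finally, $x^2U\subset V_m$, and $x\neq0$ on $\mathcal N$.

(d) Such a form $D$ is singular at each of these points. So $D(x(t),y(t))$ has at least $4\nu+2\mu>2km$ zeros, and $D=FD_1$. The gradient of $D$ vanishes at every real point of $X$, so $D_1$ vanishes at every smooth real point. Hence $F^2$ divides $D$, and $D=0$ because $k<m$. $\square$

## 3. MULTIPLIERS AND THEIR RANKS

Put $n=m+k$ throughout this section.

### 3.1. Controlling the multipliers

Let $m,k,\mu$ satisfy the hypotheses of Theorem 3. Since $k\ge1$, we have $(\mu-1)^2<(m-2)^2$, so $\mu\le m-2$. Also

$$2\nu+\mu=m^2-3m+3-(\mu-1)^2>km .$$

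Lemma 4(d), applied to squares, shows that the evaluations at $\mathcal N\cup\{O\}$ span the dual of $H_k$. We can therefore fix $Z\subseteq\mathcal N$ such that

$$\text{evaluation } H_k\to\mathbb R^{Z\cup\{O\}}\text{ is bijective.} \tag{4}$$

If $k=m-3$, then $\mu=2$ and $\nu=\dim H_k-1$, so $Z=\mathcal N$.

The first lemma adapts the obstruction of [4].

**Lemma 5.** *Let $F_i\to F$ in $H_m$, and let $R_i\to R$ and $f_i\to F^2$ in $H_{2m}$. Suppose that $R<0$ on $Z$ and that $f_i\equiv\varepsilon_iR_i\pmod{F_i}$ with $\varepsilon_i>0$. If $q_i\to q_0$ in some $H_{2l}$ and each $f_iq_i$ is s.o.s., then $q_0$ is s.o.s. and vanishes on $Z$.*

*Proof.* By Lemma 1, $F^2q_0$ is s.o.s., and hence so is $q_0$.

Fix a complement $E$ of $FH_l$ in $H_{m+l}$. For large $i$ it is also a complement of $F_iH_l$. Reducing the squares in $f_iq_i$ modulo $F_i$ and dividing by $\varepsilon_i$ gives

$$R_iq_i=\sum_{j=1}^M b_{ij}^2+F_iT_i,\qquad b_{ij}\in E,\quad M=\dim H_{m+l}.$$

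The tuples $b_i=(b_{ij})_j$ are bounded. Otherwise, dividing by $\|b_i\|^2$ and passing to a subsequence would give elements of $E$, not all zero, whose sum of squares is divisible by $F$. This contradicts Lemma 1(b).

A subsequence therefore gives $Rq_0=\sum b_j^2+FT$. On $Z$ we get $Rq_0\ge0$, so $q_0=0$ there. $\square$

Next we deform $X$ so that a form negative on $Z$ acquires a multiplier on the deformed curve. A bar on a polynomial or rational function denotes conjugation of its coefficients.

**Lemma 6.** *For small $s>0$ there are $F_s\in V_m$ and $R_s\in H_{2m}$ with the following properties.*

*(a) As $s\to0$, we have $F_s\to F$ and $R_s\to R_0$, where $R_0=-1$ on $Z$.*

*(b) $F_s$ is irreducible over $\mathbb C$, and $\operatorname{ord}F_s=d$.*

*(c) $R_s\ge0$ at the real projective zeros of $F_s$, and $R_s$ is congruent modulo $F_s$ to an element of $W_{2m}$.*

*(d) $a\bar aR_s\equiv b\bar b\pmod{F_s}$ for some complex forms $a,b$ of degrees $k,n$, with $a(O)=1$ and $\operatorname{ord}b\ge d$.*

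*Proof.* For each $\xi\in Z$, choose real affine coordinates $(u,v)=(u_\xi,v_\xi)$ centred at $\xi$ in which

$$F=\kappa_\xi(u^2+v^2)+\text{higher terms},\qquad\kappa_\xi=\pm1 .$$

By Lemma 4(c), there is $K\in V_m$ with $K(\xi)=\kappa_\xi$ on $Z$. Put $F_s=F+s^2K$ and $X_s=\{F_s=0\}$. Irreducibility is an open condition, so (b) holds.

*A section with prescribed poles.* In the coordinates at $\xi$, the polynomial $F_s(0,v)$ has a root $\omega=is+O(s^2)$. Let $P_\xi$ be the nonreal point $(0,\omega)$. Write

$$F_s=u\Phi+(v-\omega)\Psi,\qquad \Phi=\frac{F_s(u,v)-F_s(0,v)}u,\qquad\Psi=\frac{F_s(0,v)}{v-\omega}.$$

The polynomials $\Phi$ and $\Psi$ have degree at most $m-1$ and converge as $s\to0$. On $X_s$ put

$$\beta_\xi=\frac\Psi u=-\frac\Phi{v-\omega}.$$

After homogenizing and multiplying by $z^2$, this is a rational section of $\mathcal O(m)$, regular away from $P_\xi$. Its products with $u$ and with $v-\omega$ are regular at $P_\xi$. Hence so is its product with any local regular function vanishing at $P_\xi$.

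Since $F$ has no $uv$ term, $\Phi(0,\bar\omega)=O(s^2)$. Consequently

$$\beta_\xi(\bar P_\xi)\to0\qquad(s\to0). \tag{5}$$

Near $O$, and near each other point of $Z$, represent $\beta_\xi$ by one of its two quotients whose denominator is nonzero at that point when $s=0$. We choose a complex form $\lambda_s$ of degree $m$ so that

$$\beta=\lambda_s+\sum_{\xi\in Z}\beta_\xi$$

vanishes at every $\bar P_\xi$, and so that its representing power series at $O$ has order at least $d$.

These are linear conditions on $\lambda_s$. As $s\to0$, their matrix tends to that of the map $H_m\to(H_m/V_m)\times\mathbb R^Z$, which is surjective by Lemma 4(c). Their right-hand sides converge, by (5). So they can be solved with $\lambda_s$ convergent. By (5) again, the limit of $\beta-\beta_\xi$ vanishes at $\xi$.

*Definition of $R_s$ and proof of (c).* Since $\bar\beta$ vanishes at each $P_\xi$ and $\beta$ vanishes at each $\bar P_\xi$, the section $\beta\bar\beta$ is regular on $X_s$. It is the restriction of a real form $R_s$, which we take in a fixed complement $E$ of $FH_m$ in $H_{2m}$. At a real point of $X_s$, the section $\beta$ is regular, so $R_s=|\beta|^2\ge0$.

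At $O$ we have $R_s=\beta\bar\beta+F_s\theta$ for a real power series $\theta$. Let $\theta'$ be the part of $\theta$ of weight less than $d$. It has degree at most $\mu$, and $R_s-F_s\theta'\in W_{2m}$.

*Proof of (a).* Let $U=\prod_{\xi\in Z} u_\xi$. Using the quotients $\Psi/u$, we see that $U\beta$ is the restriction of a form $\Gamma_s$ that converges as $s\to0$. We have

$$U^2R_s+F_sT_s=\Gamma_s\bar\Gamma_s$$

for some form $T_s$. The linear map $(R,T)\mapsto U^2R+FT$ is injective for $R\in E$, because $F$ and $U$ are coprime. Therefore $R_s$ converges to a form $R_0$, and $R_0=\beta\bar\beta$ on $X$ for the limiting $\beta$.

At $s=0$, the polynomial $\Psi=\kappa_\xi v+O(v^2)$ has real coefficients. Approach $\xi$ along the branch of $X$ on which $v/u\to i$. Both $\beta$ and $\bar\beta$ then tend to $\kappa_\xi i$, so $R_0(\xi)=-1$.

*Proof of (d).* Since $P_\xi\to\xi$, condition (4) gives, for small $s$, a complex form $a$ of degree $k$ with $a(O)=1$ and $a(P_\xi)=0$ for all $\xi\in Z$. The section $a\beta$ is regular, so it is the restriction of a form $b$ of degree $n$. At $O$, both $a\beta$ and $F_s$ have order at least $d$, and hence so does $b$. $\square$

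We now lift the identity in (d) from the curve to the plane.

**Lemma 7.** *Fix a small $s>0$. Let $R\in W_{2m}$ be congruent to $R_s$ modulo $F_s$, and put $R'=R+s\sigma$. There is $q$ in the interior of $\Sigma_{2k}$ such that $q(F_s^2+\varepsilon R')$ is s.o.s. for all sufficiently small $\varepsilon>0$.*

*Proof.* We claim that

$$qR'=S+F_sT \tag{6}$$

for some $T\in V_{n+k}$ and some $q,S$ with positive definite Gram matrices on $H_k$ and $V_n$, respectively.

The forms $S+F_sT-qR'$ of this kind make up a convex cone in $W_{2n}$. This cone is open, since $V_nV_n=W_{2n}$. If it does not contain zero, there is a nonzero linear functional $L$ on $W_{2n}$ with

$$L(h^2)\ge0\ \ (h\in V_n),\qquad L(R'c^2)\le0\ \ (c\in H_k),\qquad L(F_sV_{n+k})=0 .$$

Take $a,b$ from Lemma 6(d). The form $a\bar aR-b\bar b$ is divisible by $F_s$ and has order at least $2d$, so it lies in $F_sV_{n+k}$. Thus

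$$0\ge L(a\bar aR')=L(b\bar b)+sL(a\bar a\sigma).$$

Put $g=\operatorname{Re}a$, so that $g(O)=1$. It follows that $L((gh)^2)=0$ for every monomial $h\in V_m$. By the Cauchy–Schwarz inequality, $L$ vanishes on $gV_mV_n=gW_{2n-k}$.

Let $\mathcal A$ be the real coordinate algebra of the finite scheme $Y=\{F_s=g=0\}$. Note that $O\notin Y$. Since $g$ is invertible as a power series at $O$, for any polynomial $h$ there is a polynomial $c$ of degree at most $\mu$ with $\operatorname{ord}(h-gc)\ge d$. This has two consequences.

First, $V_n$ maps onto $\mathcal A$, because $H_n$ does.

Second, the kernel of $W_{2n}\to\mathcal A$ is $F_sV_{n+k}+gW_{2n-k}$. Indeed, an element of the kernel can be written as $F_sT+gT'$. Replacing $(T,T')$ by $(T-gc,\,T'+F_sc)$, we may assume that $\operatorname{ord}T\ge d$. Then $\operatorname{ord}T'\ge2d$.

So $L$ induces a nonzero functional on $\mathcal A$ that is nonnegative on all squares. Such a functional vanishes on nilpotents, by Cauchy–Schwarz. It also vanishes on each factor $\mathbb C$ of the reduced algebra, where every element is a square. It is therefore a nonzero nonnegative combination of evaluations at real points of $Y$. But $R'>0$ at those points, so $L(R'c^2)>0$ for some $c\in H_k$. This contradiction proves (6).

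Write $q=\sum c_i^2$, where the $c_i$ form a basis of $H_k$. By Lemma 2, $T=\sum c_it_i$ with $t_i\in V_n$. Then

$$q(F_s^2+\varepsilon R')=\sum_i\Big(F_sc_i+\frac\varepsilon2t_i\Big)^2+\varepsilon\Big(S-\frac\varepsilon4\sum_it_i^2\Big),$$

and the last bracket is s.o.s. for small $\varepsilon$. $\square$

*Proof of Theorem 3.* For each small $s$, put $f_s=F_s^2+\varepsilon R'$, with $\varepsilon>0$ so small that Lemma 7 applies and $\|f_s-F_s^2\|<s$. Then $f_s$ is $\mu$-flat and has a multiplier in the interior of $\Sigma_{2k}$. Moreover,

$$f_s\to F^2,\qquad f_s\equiv\varepsilon(R_s+s\sigma)\pmod{F_s},\qquad R_s+s\sigma\to R_0 .$$

Suppose that, along a sequence $s\to0$, each $f_s$ has a multiplier of degree $2k$ vanishing at $O$. After normalizing, Lemma 5 gives a nonzero s.o.s. form of degree $2k$ vanishing on $Z\cup\{O\}$. This contradicts (4).

If $k=m-3$, then $Z=\mathcal N$. A sequence of multipliers $D^2$ vanishing at $O$, with $D\in H_{2k}$ p.s.d., would likewise give a nonzero p.s.d. form of degree $2k$ vanishing on $\mathcal N\cup\{O\}$. This contradicts Lemma 4(d).

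Hence $f=f_s$ has the required properties for small $s$. $\square$

### 3.2. Inserting a form of large length

*Proof of Theorem 4.* Normalize $q(O)=1$. By Lemma 1(a), having no multiplier in $\mathcal Q$ that vanishes at $O$ is an open condition. We may therefore replace $f$ by $f+\eta\sigma$ for a small $\eta>0$.

Before this replacement, $qf$ is a sum of squares of elements of $V_n$, because it has order at least $2d$. After it, $qf$ has a positive definite Gram matrix $A$ indexed by the monomials of $V_n$, because $H_kV_m=V_n$.

Let $Q$ be the block of $A$ at the two monomials $y^\mu,x^{\mu+1}$ of weight $d$. Lemma 3 gives a polynomial $r=\sum r_\gamma\mathbf x^\gamma$ with a positive definite Gram matrix $B$ having the same block $Q$. Thus $f$ and $r$ have the same part of weight $2d$. For $\tau>0$ define

$$p_\tau=f+\sum_{w(\gamma)<2d}\tau^{2d-w(\gamma)}r_\gamma\mathbf x^\gamma\ \in H_{2m}.$$

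As $\tau\to0$,

$$p_\tau\to f\qquad\text{and}\qquad\tau^{-2d}p_\tau(\tau^\mu x,\tau^{\mu+1}y)\to r . \tag{7}$$

*The form $q$ is a multiplier of $p_\tau$.* Split the monomials of $H_n$ into groups $1,2,3$, of weight less than, equal to, and greater than $d$. Combine $B$ and $A$ by the standard positive definite completion (cf. [8]):

$$C=\begin{pmatrix}B_{11}&B_{12}&B_{12}Q^{-1}A_{23}\\ B_{21}&Q&A_{23}\\ A_{32}Q^{-1}B_{21}&A_{32}&A_{33}\end{pmatrix}.$$

The Schur complement of $Q$ in $C$ is the direct sum of its Schur complements in $B$ and $A$. Hence $C\succ0$.

With $t_+=\max(t,0)$, introduce the scaled monomials

$$e_\alpha=\tau^{(d-w(\alpha))_+}\mathbf x^\alpha\quad(|\alpha|\le n),\qquad E_\gamma=\tau^{(2d-w(\gamma))_+}\mathbf x^\gamma\quad(|\gamma|\le2n).$$

Direct expansion gives

$$qp_\tau-e^TCe=(q-1)(p_\tau-f)-2\sum_{w(\alpha)<d<w(\beta)}C_{\alpha\beta}e_\alpha e_\beta .$$

Every term on the right is a constant times $\tau^jE_\gamma$ for some $j\ge1$. For the first product, this holds because every monomial of $q-1$ has positive weight. For the sum, it holds because

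$$d-w(\alpha)>\big(2d-w(\alpha)-w(\beta)\big)_+ .$$

By Lemma 2, each $E_\gamma$ is a product of two entries of $e$. Hence $qp_\tau=e^T(C+O(\tau))e$. For small $\tau$, the form $qp_\tau$ therefore lies in the interior of $\Sigma_{2n}$. In particular, $p_\tau$ is positive definite.

*Every multiplier in $\mathcal Q$ needs $\mu+2$ squares.* Suppose that, along a sequence $\tau\to0$, there are $q_\tau\in\mathcal Q$ of norm one such that $p_\tau q_\tau$ is a sum of $\mu+1$ squares. A subsequence converges to a multiplier $q_0\in\mathcal Q$ of $f$, so $q_0(O)\ne0$. By (7),

$$\tau^{-2d}(p_\tau q_\tau)(\tau^\mu x,\tau^{\mu+1}y)\to q_0(O)\,r .$$

By Lemma 1(a), the limit is a sum of $\mu+1$ squares. Then $q_0(O)>0$ and $\operatorname{len}r\le\mu+1$, contrary to Lemma 3.

Finally, since $p_\tau\to f$, no multiplier of $p_\tau$ in $\mathcal Q$ vanishes at $O$ when $\tau$ is small. Fix such a $\tau$. By Lemma 1(a), and because $qp_\tau$ is an interior point of $\Sigma_{2n}$, all these properties hold in a neighbourhood of $p_\tau$. $\square$

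## 4. DISCUSSION

In degree $2m-4$, the LMI of [6] always has a nonzero solution of rank at most three, although an interior point method need not find it. Theorem 1 shows that no bound independent of $m$ holds in degree $2m-8$ or below, even for the forms whose smaller LMI has a positive definite solution. Theorem 2 shows that Hilbert's four squares cannot in general be attained with a common denominator of least degree, already for forms of degree ten.

For comparison, here is the parameter count mentioned in the introduction. Take $g_0,\dots,g_m$ and $T$ from Lemma 3 with $\mu=m$. The forms $p$ with a positive definite Gram matrix in these $g_i$ make up a family of dimension $\binom{m+2}2$. In (1), with $\deg q=2k$, each $h_j$ vanishes on $T$, so it lies in a space of dimension $(k+1)(2m+k+2)/2$. A nonzero form has finitely many divisors up to scalars. Hence a general such $p$ requires

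$$N\ge\frac{(m+1)(m+2)}{(k+1)(2m+k+2)}.$$

This stays bounded when $k$ is a fixed fraction of $m$, whereas $\rho(m,k)$ then has order $m$ by Corollary 1.

Our bounds concern the least degree in which a given form has a certificate. They do not say how quickly the length can fall for the same form in higher degrees. The examples come from limiting arguments, and we have not bounded their coefficients.

The order of $\rho(m,k)$ remains open when $3\le m-k=o(m)$. For instance, we know only that $\rho(m,m-4)$ lies between $3+\lfloor\sqrt{m+2}\rfloor$ and $2m-2$. The one value of $m-k$ for which boundedness is undecided is $m-k=3$: is $\rho(m,m-3)$ bounded independently of $m$?
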